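# Sampling the eigenvalues of random orthogonal and unitary matrices exactly in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the eigenvalues of a Haar-distributed unitary, orthogonal, or unitary symplectic matrix of order $n$ can be sampled exactly with an expected number of operations that is linear in $n$, and hence optimal. Operations are counted in exact real arithmetic, with elementary functions at unit cost. The same bound holds for the special orthogonal and unitary groups, and for matrices with any prescribed determinant. The method generates the eigenvalues one after the other along the unit circle, by thinning a Poisson process. It rests on a deterministic procedure that approximates the conditional intensity of the next eigenvalue with a guaranteed error bound.

**AMS subject classifications.** 15B52, 60G55, 65C10.

## 1. Introduction

The eigenvalues of random matrices from the classical compact groups are a standard model for the spectra of chaotic quantum systems and for the zeros of $L$-functions. Many of their statistics converge slowly as the order grows, which makes it natural to ask how the cost of simulation depends on the order.

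We consider the unitary group $U(n)$, the orthogonal group $O(n)$, their subgroups $SU(n)$ and $SO(n)$, and, for even $n$, the unitary symplectic group $USp(n)$. Each has a unique translation-invariant probability measure, the Haar measure. We also consider the set $O^-(n)$ of orthogonal matrices with determinant $-1$, and the set of unitary matrices with a given determinant $\xi$. These cosets carry the translates of the Haar measures of $SO(n)$ and $SU(n)$.

Generating a dense matrix [19] and computing its eigenvalues takes $\mathcal O(n^3)$ operations. Fasi and Robol [9, Theorem 4.1] describe the Hessenberg form of a Haar-distributed matrix by $\mathcal O(n)$ independent random variables. They apply to it the unitary QR algorithm of [1] and obtain a sampler of cost $\mathcal O(n^2)$. Closely related unitary and tridiagonal models had been found by Killip and Nenciu [13]. The recent QR variant of [8] is faster but still quadratic. Divide-and-conquer eigensolvers based on the fast multipole method are nearly linear [4, 18]; for a tridiagonal model the cost is $\mathcal O(n\log n)$ at fixed precision. All these methods return approximations. Exact samples are provided by the algorithm of Hough, Krishnapur, Peres, and Virág [12], whose standard implementation has at least cubic cost. Devroye and Hamdan [7] review these approaches, and sample exactly, in sublinear time, a single eigenvalue of a Gaussian Hermitian matrix.

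Our main result, Theorem 5.2, is that for all the sets above the whole spectrum can be sampled *exactly* with $\mathcal O(n)$ expected operations. This matches the size of the output. Except when the determinant of a unitary matrix is prescribed, the first $j$ eigenvalues along the circle are available after $\mathcal O(j+\log^6(2n))$ expected operations. We know of no earlier exact sampler of subquadratic cost, and of no approximate one that resolves the individual eigenvalues at linear cost.

We use the customary model for exact random variate generation [6, 7]. Real numbers are stored exactly. Arithmetic operations, comparisons, elementary functions, integer parts, array accesses, and uniform random numbers have unit cost. Integer parts serve only to form indices and loop bounds. We make no claim about rounding errors.

Sections 2 and 3 collect background and express the conditional intensity of the next eigenvalue as an extremal problem for trigonometric polynomials. Section 4, the core of the paper, solves this problem without reading all the earlier eigenvalues. Section 5 gives the sampler.

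Several ingredients are borrowed. Thinning is due to Lewis and Shedler [15], and Launay, Galerne, and Desolneux [14] apply it sequentially to discrete determinantal processes. Deciding a rejection test from successive approximations is the series method [6]. Our reduction to a Hankel form is a variational relative of the Geronimo–Case–Borodin–Okounkov identity [3, 10] and of its Toeplitz-plus-Hankel version [2]. We also use contour rotation as in [5], compression by moments as in [11], and rational functions with geometrically spaced zeros as in [17].

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed. Logarithms and square roots are principal, and
$$w(d)=\log^2(\mathrm e+d).$$

## 2. Hardy spaces and Hankel forms

We work in the real Hilbert space of functions on $i\mathbb R$ such that $g(\bar s)=\overline{g(s)}$, with norm $\|g\|^2=\frac1{2\pi}\int|g(it)|^2dt$. All functions in this section have this symmetry. The space is the orthogonal sum of the Hardy spaces $H_+$ and $H_-$ of the right and left half-planes. For $g\in H_+$ and $\operatorname{Re}s>0$,
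$$g(s)=\frac1{2\pi}\int\frac{g(it)}{s-it}\,dt,\qquad |g(s)|^2\le\frac{\|g\|^2}{2\operatorname{Re}s}.\tag{2.1}$$
Let $H^\infty$ be the set of bounded analytic functions on the right half-plane. By Cauchy's theorem,
$$\int F(it)v(it)^2dt=0,\qquad F\in H^\infty,\quad v\in H_+.\tag{2.2}$$

A *symbol* is a function $\varphi$ of modulus one on $i\mathbb R$. The map $J_\varphi g(s)=\varphi(s)g(-s)$ is an orthogonal involution, so $\Pi_\varphi=(I+J_\varphi)/2$ is an orthogonal projection, and
$$\|\Pi_\varphi g\|^2=\frac12\|g\|^2+\frac1{4\pi}\int\varphi(it)v(it)^2dt,\qquad v(s)=g(-s).\tag{2.3}$$
We set
$$E_\varphi=\{g\in H_+:J_\varphi g=g\},\qquad \kappa(\varphi)=\sup_{0\ne h\in H_-}\frac{\|h\|^2}{\|\Pi_\varphi h\|^2}\in[1,\infty].$$

**Lemma 2.1.** *Let $\varphi$ be a symbol.*

1. *For $h_0\in H_+$,*
$$\sup\{\langle g,h_0\rangle^2:g\in E_\varphi,\ \|g\|\le1\}=\inf_{h\in H_-}\|\Pi_\varphi(h_0+h)\|^2.$$
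2. *If $u,1/u\in H^\infty$ and $\tilde\varphi(s)=\varphi(s)u(s)/u(-s)$, then $E_{\tilde\varphi}=uE_\varphi$, and $\kappa(\varphi)$ and $\kappa(\tilde\varphi)$ differ by a factor of at most $(\sup|u|/\inf|u|)^2$.*
3. *If $\varphi\in H^\infty$, then $\kappa(\varphi)=2$.*

*Proof.* Within the range of $\Pi_\varphi$, the space $E_\varphi$ is the orthogonal complement of $\Pi_\varphi H_-$. Both sides in part 1 therefore equal the squared norm of the projection of $\Pi_\varphi h_0$ onto $E_\varphi$. Part 2 follows from $J_{\tilde\varphi}(ug)=uJ_\varphi g$ and $\Pi_\varphi(u(-s)h)=u(-s)\Pi_{\tilde\varphi}h$. Part 3 follows from (2.2) and (2.3). ∎

Let $\Gamma$ be the ray $\arg s=\pi/4$, oriented outward. Suppose that $F$ extends from the positive imaginary axis to a bounded analytic function on $\pi/4\le\arg s\le\pi/2$, with $\int_\Gamma|F|\,|ds|/|s|<\infty$. Let $v$ be the sum of an element of $H_+$ and of a combination of functions $1/(a-s)$ with $a>0$. Then
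$$\frac1{2\pi}\int F(it)v(it)^2dt=\frac1\pi\operatorname{Im}\int_\Gamma Fv^2\,ds.\tag{2.4}$$
For rational $v$ this is Cauchy's theorem. The general case follows by density and (2.1).

We also need the error bound for the trapezoidal rule [20, Theorem 5.1]. Let $F$ be analytic in $|\operatorname{Im}t|<a$, tend to zero uniformly at infinity, and have $L^1$ norm at most $K$ on each horizontal line. Then
$$\Big|\frac1p\sum_{j\in\mathbb Z}F(j/p)-\int_{\mathbb R}F\Big|\le\frac{2K}{\mathrm e^{2\pi ap}-1}.\tag{2.5}$$

## 3. The Haar measure and the conditional intensity

### 3.1. Prescribing the determinant

Let $U$ be Haar distributed in $U(n)$, and let $\zeta$ be chosen uniformly among the $n$th roots of $\xi/\det U$. Then $\det(\zeta U)=\xi$. Multiplying $U$ by a fixed element of $SU(n)$ changes neither its distribution nor its determinant, so the distribution of $\zeta U$ is $SU(n)$-invariant. It is therefore the required measure on the matrices with determinant $\xi$. On the eigenvalues, this reduction costs $\mathcal O(n)$ operations.

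To sample from $O(n)$, one chooses between $SO(n)$ and $O^-(n)$ with a fair coin.

### 3.2. The joint density

Let $\mathcal T_N$ be the $N$-dimensional space of real homogeneous polynomials of degree $N-1$ in $\cos(\pi x/N)$ and $\sin(\pi x/N)$. It is invariant under translations and reflections, and its reproducing kernel in $L^2(0,N)$ is $S(x-y)$, where
$$S(x)=\frac{\sin\pi x}{N\sin(\pi x/N)}.$$
To each remaining set we assign numbers $N$ and $T$ and an $m$-dimensional space $\mathcal F\subset\mathcal T_N$.

| Set | $N$ | $T$ | $\mathcal F$ | Fixed eigenvalues |
|---|---|---|---|---|
| $U(m)$ | $m$ | $N$ | all of $\mathcal T_N$ | none |
| $SO(2m)$ | $2m-1$ | $N/2$ | even functions | none |
| $SO(2m+1)$ | $2m$ | $N/2$ | odd functions | $1$ |
| $O^-(2m+1)$ | $2m$ | $N/2$ | even functions | $-1$ |
| $O^-(2m+2)$ | $2m+1$ | $N/2$ | odd functions | $1,-1$ |
| $USp(2m)$ | $2m+1$ | $N/2$ | odd functions | none |

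We may assume $m\ge1$. The other eigenvalues are $\mathrm e^{2\pi ix_j/N}$, where $0<x_1<\dots<x_m<T$, together with their conjugates in all rows but the first. By Weyl's integration formula [16, Chapter 3], the density of the $x_j$ is proportional to $\det(f_i(x_j))^2$, for any basis $f_1,\dots,f_m$ of $\mathcal F$. Equivalently, the points form a determinantal process whose kernel $K$ is the reproducing kernel of $\mathcal F$ in $L^2(0,T)$. This kernel is $S(x-y)$ in the first row and $S(x-y)\pm S(x+y)$ in the others. In particular, the mean density $K(x,x)$ is at most $2$.

The next two lemmas are standard consequences of this structure.

**Lemma 3.1.** *The number $\#I$ of points in an interval $I\subset[0,T]$ satisfies $\mathbb E\exp\big|\#I-|I|\big|\le(2+|I|)^C$.*

*Proof.* We have $|S(x)|\le\min\{1,1/\operatorname{dist}(x,N\mathbb Z)\}$. Hence both $\mathbb E\,\#I-|I|$ and $\operatorname{Var}\#I=\int_I\int_{[0,T]\setminus I}K^2$ are $\mathcal O(\log(2+|I|))$. The variable $\#I$ is distributed as a sum of independent Bernoulli variables [12, Theorem 7]. Since $\mathrm e^t\le1+t+t^2$ for $|t|\le1$, we obtain $\mathbb E\exp(\pm(\#I-\mathbb E\,\#I))\le\exp\operatorname{Var}\#I$. ∎

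**Lemma 3.2.** *Let $0\le k<m$ and $x_0=0$. Given $x_1,\dots,x_k$, the probability that $x_{k+1}>x$ is $\exp(-\int_{x_k}^x\lambda)$, where*
$$\lambda(x)=\max\Big\{f(x)^2:\ f\in\mathcal F,\ f(x_1)=\dots=f(x_k)=0,\ \int_x^Tf^2\le1\Big\}.$$

*Proof.* Almost surely, the functions in $\mathcal F$ that vanish at $x_1,\dots,x_k$ form a space of dimension $m-k$. Let $v$ be a column vector whose entries are a basis of this space. Completing it to a basis of $\mathcal F$ makes $(f_i(x_j))$ block triangular. By Andréief's identity, the probability in question is then proportional to $\det W(x)$, where $W(x)=\int_x^Tvv^T$. Finally, $-(\log\det W)'=v^TW^{-1}v=\lambda$. ∎

All the cases reduce to one problem. A *configuration* consists of $\ell\in(0,N)$, of points $0<x_1<\dots<x_k<\ell$ with $0\le k<N$, and of $\alpha\in\{-1,0,1\}$. Its *value* is
$$R=\max\Big\{\big(f(\ell)+\alpha f(N)\big)^2:\ f\in\mathcal T_N,\ f(x_1)=\dots=f(x_k)=0,\ \int_\ell^Nf^2=1\Big\}.\tag{3.1}$$

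For $U(m)$ we have $\lambda(x)=R$, with $\ell=x$ and $\alpha=0$. In the other cases, consider the functions in $\mathcal T_N$ that vanish at all $\pm x_j$, with the norm of $L^2(x,N-x)$. This space is the orthogonal sum of its even and odd parts. The functional $f(x)\pm f(-x)$ vanishes on one part and equals $2f(x)$ on the other, and $f(-x)=(-1)^{N-1}f(N-x)$. After a translation by $x$ we get $\lambda(x)=R/2$, for the configuration with $\ell=2x$, points $x\pm x_j$, and $\alpha=\pm(-1)^{N-1}$. In either case we speak of the *configuration at $x$*.

## 4. Evaluating the conditional intensity

Let $\operatorname{ch}(x)=(N/\pi)\sin(\pi x/N)$. This is the chord of an arc of length $x$ on a circle of length $N$, so
$$\tfrac2\pi\min\{x,N-x\}\le\operatorname{ch}(x)\le\min\{x,N-x\}.$$
For a configuration we put
$$\sigma=\operatorname{ch}(\ell),\qquad\eta=\min\{1,\ell,N-\ell,x_1,\ell-x_k\},\qquad\nu=\sum_{j=1}^k\delta_{x_j}-dx\quad\text{on }[0,\ell],$$
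omitting the last two terms in $\eta$ if $k=0$. For $M\ge1$, a signed measure $\mu$ on $[0,\ell]$ is *$M$-regular* if
$$|\mu([0,\ell])|\le Mw(\sigma),\qquad|\mu([0,d])|,\ |\mu([\ell-d,\ell])|\le Mw(d)\quad(0\le d<\ell/2).$$
This section is devoted to the following deterministic result.

**Theorem 4.1.** *Let $\nu$ be $M$-regular and let $R_0=M^2(1+1/\sigma)$. Then $R\le CR_0$.*

*Suppose further that $M$ is known, and that each of $x_j$, $\sum_{i\le j}x_i$, and $\sum_{i\le j}x_i^2$ is available at constant cost. For $0<\delta\le1/4$, one can compute $R$ with error at most $\delta R_0$ using*
$$CL^C\delta^{-1/2}\Big(1+\frac{\log^6(2N)}{(1+\sigma)^2}\Big)\tag{4.1}$$
*operations, where $L=M+\log(1/\eta)+\log(1/\delta)$.*

It suffices to achieve the error $C\delta R_0$, since $\delta$ can be rescaled. We write
$$s_*=(1+\sigma)^{-1/2},\qquad s_1=\frac{s_*}4,\qquad s_2=\frac{s_*}{8M},\qquad\varepsilon=\frac{\delta s_2}2,\qquad d_0=\delta\eta.$$

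### 4.1. A change of variables

Let $\omega=\pi\ell/N$ and $y=\cos\omega-\sin\omega\cot(\pi x/N)$. Then
$$Q(y):=y^2-2y\cos\omega+1=\frac{\sin^2\omega}{\sin^2(\pi x/N)},\qquad dx=\frac{\sigma\,dy}{Q(y)}.$$
The interval $(\ell,N)$ is mapped onto $(0,\infty)$. On $(0,\ell)$ we have $y=-r(x)^2$, where
$$r(x)^2=A(x)/\operatorname{ch}(x),\qquad A(x)=\operatorname{ch}(\ell-x),$$
and $r$ decreases from $\infty$ to $0$. With $r_j=r(x_j)$, the functions in $\mathcal T_N$ that vanish at the $x_j$ are
$$f=q(y)\prod_j(y+r_j^2)\,Q(y)^{-(N-1)/2},\qquad\deg q<N-k.$$

Let $V(s)=s^2+2s\sin(\omega/2)+1$. Its zeros lie on the left half of the unit circle, and $V(s)V(-s)=Q(-s^2)$. Define
$$D_*(s)=V(s)^{-N}\prod_j(s+r_j)^2,\qquad G(s)=q(-s^2)D_*(s),\qquad G^\sharp(s)=s^{-2}G(1/s).$$
Substituting $y=t^2$, and letting $y$ tend to $0$ and $\infty$, gives
$$\int_\ell^Nf^2=\sigma\int_{\mathbb R}|G(it)|^2|t|\,dt,\qquad f(\ell)+\alpha f(N)=G(0)+\alpha'G^\sharp(0),\tag{4.2}$$
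where $\alpha'=(-1)^{N-k-1}\alpha$.

The reflection $x\mapsto\ell-x$ replaces $r$ by $1/r$ and preserves $M$, $\sigma$, and $\eta$. For the reflected configuration, $G^\sharp$ is a function of the same form as $G$, with the same integral in (4.2). We use this symmetry to reduce estimates for $|s|\ge1$ to estimates for $|s|\le1$.

For $\operatorname{Im}s>0$ let $\Lambda(s,x)=\log(r(x)+s)-\log(r(x)-s)$.

**Lemma 4.2.** *For $\operatorname{Im}s>0$, the function $\varphi_*(s)=D_*(s)/D_*(-s)$ satisfies*
$$\varphi_*=\varphi_0\exp\Big(2\int\Lambda\,d\nu\Big),\qquad\varphi_0(s)=\Big(\frac{1+s^2\mathrm e^{i\omega}}{1+s^2\mathrm e^{-i\omega}}\Big)^N.$$
*Moreover, $|\log\varphi_0|\le C\sigma|s|^2$ for $|s|\le1/2$, on the branch that vanishes at $0$. In the first quadrant,*
$$|\varphi_0(s)|\le\exp\big(-2\pi\sigma\operatorname{Im}(s^2)/(1+|s|^2)^2\big).$$

*Proof.* Let $\zeta=i\mathrm e^{-i\omega/2}$. Then $V(s)=(1+s\zeta)(1+s\bar\zeta)$ and
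$$\frac{2\sigma r}{Q(-r^2)}=\frac N{2\pi i}\Big(\frac1{r-\zeta}+\frac1{r+\zeta}-\frac1{r-\bar\zeta}-\frac1{r+\bar\zeta}\Big).$$
By residues,
$$\frac d{ds}\int_0^\ell\Lambda\,dx=\int_{\mathbb R}\frac{2\sigma r}{Q(-r^2)}\frac{dr}{r-s}=\frac N{s+\zeta}-\frac N{s-\bar\zeta}.$$
As $\int\Lambda\,dx\to0$ when $s\to0$ along the imaginary axis, we get $\exp\int\Lambda\,dx=((1+s\bar\zeta)/(1-s\zeta))^N$. The square of this function, multiplied by $(V(-s)/V(s))^N$, is $\varphi_0$. This proves the identity.

The numerator and denominator of the fraction in $\varphi_0$ differ by $2is^2\sin\omega$, and their squared moduli differ by $-4\sin\omega\operatorname{Im}(s^2)$. Since $N\sin\omega=\pi\sigma$, both bounds follow. ∎

Because $\Lambda(s,0)=0$, we can integrate by parts in the form
$$\int\Lambda\,d\mu=\int_0^\ell\mu((x,\ell])\,\partial_x\Lambda\,dx.\tag{4.3}$$

**Lemma 4.3.** *If $\mu$ is $M$-regular, then $|\mu((x,\ell])|\le CMw(A(x))$ for $x\ne\ell/2$.*

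*For $0<|s|\le1$ let $d\tau_s=\min\{r/|s|,|s|/r\}\,|d\log r|$ on $(0,\ell)$. Then*
$$\int d\tau_s=2,\qquad\int A^{1/4}d\tau_s\le C(\sigma|s|^2)^{1/4}.$$
*Furthermore, $|\partial_x\Lambda|\,dx\le C\,d\tau_s$ if $\pi/8\le\arg s\le\pi/2$ or if $r(x)\ge2|s|$.*

*Proof.* For $x>\ell/2$ the first claim holds because $\ell-x\le\pi A/2$. For $x<\ell/2$ we write $\mu((x,\ell])=\mu([0,\ell])-\mu([0,x])$, and use $A\ge\operatorname{ch}(x)\ge2x/\pi$ and $\sigma\le A+\operatorname{ch}(x)\le2A$.

The triangle inequality $|A-\operatorname{ch}(x)|\le\sigma$ gives $A\le\sigma r^2/|1-r^2|$. With $v=r/|s|$, we find
$$\int A^{1/4}d\tau_s\le(\sigma|s|^2)^{1/4}\int_0^\infty|1-r^2|^{-1/4}\min\{v,1/v\}^{1/2}\,\frac{dr}r.$$
The factor $|1-r^2|^{-1/4}$ is integrable on $[1/2,2]$ and bounded elsewhere, so the last integral is at most $C$. The final claim follows from $\partial\Lambda/\partial\log r=-2rs/(r^2-s^2)$. ∎

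### 4.2. A bound at the endpoints

**Lemma 4.4.** *If $\int_\ell^Nf^2=1$, then $|G(s)|^2$ and $|G^\sharp(s)|^2$ are at most $CR_0$ for $|s|\le s_2/2$. In particular, $R\le CR_0$.*

*Proof.* By symmetry it is enough to treat $G$. Define $x_*$ by $r(x_*)=2s_1\le1/2$. On $(x_*,\ell)$ we have $|dx|\le4\sigma r\,|dr|$, so $\ell-x_*\le1/2$.

Remove from $\varphi_*$ the factors $((r_j+s)/(r_j-s))^2$ with $x_j>x_*$, and call the result $\varphi_{\rm far}$. It is analytic and nonzero in $|s|<2s_1$, and $\varphi_{\rm far}(0)=1$. For $\operatorname{Im}s>0$ and $|s|\le s_1$,
$$\log|\varphi_{\rm far}|=\log|\varphi_0|-2\int_{x_*}^\ell\operatorname{Re}\Lambda\,dx+2\operatorname{Re}\int_0^{x_*}\nu((x,x_*])\,\partial_x\Lambda\,dx.$$
The first two terms are $\mathcal O(\sigma s_1^2)=\mathcal O(1)$, the singularity in the second being only logarithmic. The third is $\mathcal O(M)$ by Lemma 4.3, since $w(A)\le C(1+A^{1/4})$. By conjugation and continuity, $\big|\log|\varphi_{\rm far}|\big|\le CM$ on the whole disk $|s|\le s_1$.

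The Borel–Carathéodory inequality now gives $|\log\varphi_{\rm far}|\le CM|s|/s_1\le C$ for $|s|\le s_2$. The removed factors have modulus at least one in the right half-plane. Hence $|\varphi_*|\ge c$ on the right half of the disk $|s|\le s_2$.

The function $\sqrt s\,G$ belongs to $H_+$ and has squared norm $1/(2\pi\sigma)$. From (2.1) and $G(-s)=G(s)/\varphi_*(s)$ we obtain
$$|G(s_2\mathrm e^{i\theta})|^2\le\frac C{\sigma s_2^2|\cos\theta|}\le\frac{CR_0}{|\cos\theta|}.$$
Since $G$ is analytic in the unit disk, $\log|G|$ is bounded by its Poisson integral over this circle. As $\log|\cos\theta|$ is integrable, the claim follows. ∎

### 4.3. Compressing the configuration

For $i=0,1,\dots$, divide the *shell* $[2^id_0,2^{i+1}d_0]\cap[0,\ell/2]$, if it has positive length, into $\lceil(i+1)^2\sqrt{M/\delta}\rceil$ equal blocks. Divide $[\ell/2,\ell-d_0]$ symmetrically. On each block, let $\mathcal IF$ be the quadratic that interpolates $F$ at the endpoints and the midpoint. Extend $\mathcal IF$ continuously by constants to $[0,d_0]$ and $[\ell-d_0,\ell]$. The identity
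$$\int F\,d\nu_1=\int\mathcal IF\,d\nu$$
defines a measure $\nu_1$ on the interpolation nodes. Its weights depend only on the number, the sum, and the sum of squares of the points in each block.

**Lemma 4.5.** *The measure $\nu_1$ is $CM$-regular, and for $\operatorname{Re}s\ge0$,*
$$u(s):=\exp\Big(2\int\log(s+r(x))\,d(\nu_1-\nu)\Big)=\mathrm e^{\mathcal O(\delta)}.$$

*Proof.* The two measures have the same total mass, and $\nu_1([0,d])=0$ for $d<d_0$. For $d_0\le d<\ell/2$, the function $\mathcal I1_{[0,d]}$ passes from $1$ to $0$ within a single block, contained in $[0,\min\{2d,\ell/2\}]$, and has total variation at most $C$. Integration by parts gives $|\nu_1([0,d])|\le CMw(d)$. The other end is symmetric.

Let $F(x)=\log(s+r(x))$. The derivatives of $F$ with respect to $\log r$ are polynomials in $r/(s+r)$, which has modulus at most one. For $x\le\ell/2$ and $j=1,2,3$, the $j$th derivative of $\log r$ is $\mathcal O(x^{-j})$. Therefore $|F^{(j)}(x)|\le Cx^{-j}$.

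Take a block in shell $i$. Its length is at most $\theta d$, where $d=2^id_0$ and $1/\theta$ is the number of blocks in the shell. The error $F-\mathcal IF$ vanishes at the ends of the block, and its derivative is $\mathcal O(\theta^2/d)$. By parts, its integral against $\nu$ is $\mathcal O(\theta^3Mw(2d))$. The whole shell thus contributes at most
$$C\theta^2M(i+1)^2\le C\delta/(i+1)^2.$$
On $[0,d_0]$ we have $\nu=-dx$, and the contribution is at most $C\int_0^{d_0}\log(d_0/x)\,dx\le C\delta$. Summing over $i$ and over the two halves concludes the proof. ∎

To apply Lemma 2.1 we replace the weight $|t|$ in (4.2) by $|\rho(it)|^2$, where $\rho(s)=\sqrt{s+\varepsilon}\sqrt{1+\varepsilon s}$. Let
$$D=\rho D_*,\qquad\varphi(s)=\frac{D(s)}{D(-s)},\qquad\varphi_1(s)=\varphi(s)\frac{u(s)}{u(-s)}.$$
By Lemma 4.2, $\varphi_1$ extends analytically to the first quadrant as
$$\varphi_1(s)=\frac{\rho(s)}{\rho(-s)}\,\varphi_0(s)\exp\Big(2\int\Lambda\,d\nu_1\Big).\tag{4.4}$$
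It is bounded for $\pi/8\le\arg s\le\pi/2$. Finally, define
$$h_0(s)=\frac1{\sqrt{2\pi\sigma}\,\rho(\varepsilon)}\Big(\frac1{s+\varepsilon}+\frac{\alpha'}{1+\varepsilon s}\Big),\qquad\Phi(h)=\|\Pi_{\varphi_1}(h_0+h)\|^2,\qquad R_1=\inf_{h\in H_-}\Phi(h).$$

**Lemma 4.6.** *We have $|R_1-R|\le C\delta R_0$.*

*Proof.* We first show that $E_\varphi$ consists exactly of the functions $\rho G$. These clearly belong to it. Conversely, let $g\in E_\varphi$. The functions $g(s)/D(s)$ and $g(-s)/D(-s)$, defined in opposite half-planes, have the same boundary values in $L^2_{\rm loc}$. Together they form an even entire function. On the closed right half-plane, $|D|$ lies between two positive multiples of $(1+|s|)^{1-2(N-k)}$. By (2.1) and the mean value property on unit disks, the entire function grows polynomially. It is therefore of the form $q(-s^2)$, and $\deg q<N-k$ because $g$ is square integrable.

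By Lemma 2.1, $R_1$ is the maximum of $\langle g,h_0\rangle^2/\|g\|^2$ over $g=u\rho G$, and we may normalize $\int_\ell^Nf^2=1$. From (2.1), Lemmas 4.4 and 4.5, and Cauchy's estimate,
$$\sqrt{2\pi\sigma}\,\langle g,h_0\rangle=u(\varepsilon)G(\varepsilon)+\alpha'u(1/\varepsilon)G^\sharp(\varepsilon)=f(\ell)+\alpha f(N)+\mathcal O(\delta\sqrt{R_0}).$$

For $|t|\le1$ we have $0\le|\rho(it)|^2-|t|\le3\varepsilon$. Splitting the integral at $|t|=s_2/2$ gives
$$\sigma\int_{-1}^1|G(it)|^2dt\le C\sigma s_2R_0+2/s_2\le C/s_2.$$
The range $|t|\ge1$ is handled in the same way with $G^\sharp$. Thus $1\le2\pi\sigma\|\rho G\|^2\le1+C\delta$, and $2\pi\sigma\|g\|^2=\mathrm e^{\mathcal O(\delta)}$. The claim follows since $R\le CR_0$. ∎

### 4.4. Localization and conditioning

Let $\Sigma$ be the sector $\pi/8\le\arg s\le3\pi/8$, and set
$$z(s)=\frac{\min\{|s|,1/|s|\}}{s_*},\qquad b(s)=\frac{(\varepsilon-s)(1-\varepsilon s)}{(\varepsilon+s)(1+\varepsilon s)},\qquad\psi(s)=b(s)^2\Big(\frac\varepsilon{\varepsilon+s}-\frac{\varepsilon s}{1+\varepsilon s}\Big).$$
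The function $\psi\in H^\infty$ has the same limits as $\varphi_1$ at $0$ and $\infty$. The next lemma shows that their difference is concentrated on two ranges of $\log|s|$ whose lengths do not depend on $N$.

**Lemma 4.7.** *On $\Sigma$,*
$$|\varphi_1|\le\mathrm e^{CL^2-cz^2},\qquad|\varphi_1-\psi|\le\mathrm e^{CL^2}\min\{z,1/z\}^{1/2}.$$

*Proof.* The symbol of the reflected configuration is $-\varphi_1(1/s)$, and $\psi(s)=-\psi(1/s)$. By reflection and conjugation we may assume $|s|\le1$. Then $z^2-1\le\sigma|s|^2\le z^2$.

The function $\nu_1((x,\ell])$ vanishes for $x>\ell-d_0$. For the other $x$ we have $A\ge2d_0/\pi$, hence $w(A)\le C(A/d_0)^{1/4}$. We also have $w(A)\le C(1+A^{1/4})$. By (4.3) and Lemma 4.3,
$$\Big|\int\Lambda\,d\nu_1\Big|\le CM\min\{1+z^{1/2},\ d_0^{-1/4}z^{1/2}\}.$$
On $\Sigma$ we have $|\rho(s)/\rho(-s)|\le C$ and $|\varphi_0|\le C\mathrm e^{-cz^2}$. The first bound follows from (4.4).

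For $z\ge1$, the second bound follows from the first and from $|\psi|\le2\varepsilon/|s|\le1/z$. For $z\le1$, note that $|\psi-1|\le C|s|/\varepsilon\le\mathrm e^{CL}z$. If $|s|\le\varepsilon/2$, each factor in (4.4) is the exponential of a number of modulus at most $\mathrm e^{CL}z^{1/2}$. Hence there is an absolute $C'$ such that $|\varphi_1-1|\le\mathrm e^{CL}z^{1/2}$ for $z\le\mathrm e^{-C'L}$. For $\mathrm e^{-C'L}\le z\le1$ the first bound suffices. ∎

We will use repeatedly that, on every ray,
$$\int\min\{z,1/z\}^{1/2}\,\frac{|ds|}{|s|}\le8.\tag{4.5}$$

**Lemma 4.8.** *We always have $\log\kappa(\varphi_1)\le CL^2(1+\sigma)\log(2N)$. If $\sigma\ge C_2L^8$, then $\log\kappa(\varphi_1)\le CL^6$.*

*Proof.* For the first bound, Lemmas 2.1 and 4.5 allow us to replace $\varphi_1$ by $\varphi$. Let $D_2=(1+s)^{-1}V^{1-(N-k)}$. The symbol $D_2(s)/D_2(-s)$ belongs to $H^\infty$, and so do $D/D_2$ and its reciprocal. By Lemma 2.1 and the maximum principle, it suffices to bound the oscillation of $\log|D/D_2|$ on $i\mathbb R$. If $x\in(\ell,N)$ corresponds to $y=t^2$, then
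$$\Big|\frac D{D_2}(it)\Big|^2=\text{const}\cdot\prod_j\sin^2\frac{\pi(x-x_j)}N\cdot\frac{|\rho(it)|^2(1+y)}{Q(y)}.$$
We have $\varepsilon\le|\rho(it)|^2/(1+y)\le1$ and $(\eta/N)^2\le\sin^2(\omega/2)\le Q(y)/(1+y)^2\le1$. The logarithm of the last factor therefore oscillates by at most $CL\log(2N)$.

Let $e_j=\min\{x_j,\ell-x_j\}\ge\eta$. Integrating the derivative shows that the logarithm of the product oscillates by at most $C\sum_j\log(1+(N-\ell)/e_j)$. Each term of this sum is at most $CL\log(2N)$. By regularity, at most $CM(1+d)$ of the $e_j$ are below $d$. There are two cases.

- If $\ell\le N/2$, there are at most $CM(1+\sigma)$ terms in all.
- If $\ell>N/2$, then $N-\ell\le\pi\sigma/2$. At most $CM$ terms have $e_j\le1$, and the others contribute at most $CM\sigma$ for each dyadic range of $e_j$.

This proves the first bound.

For the second, we change the symbol so that its Hankel form becomes small. Let $p_0=2\lceil C_1L^2\rceil$, with $C_1$ chosen below, and let $m_0=p_0(2p_0+1)$. We take $C_2$ so large that $\sigma\ge m_0^2$. Let $\beta_1,\dots,\beta_{m_0}$ list the numbers $s_*\mathrm e^j$, for integer $|j|\le p_0$, each $p_0$ times, and let $\beta=m_0s_*$. Define
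$$u_1(s)=\prod_j\frac{\beta+s}{\beta_j+s},\qquad B_1(s)=\prod_j\frac{\beta_j-s}{\beta_j+s},\qquad B_2(s)=\Big(\frac{\beta-s}{\beta+s}\Big)^{m_0}.$$
Apply Lemma 2.1(2) with the multiplier $u_1(s)u_1(1/s)$, whose modulus varies by a factor of at most $(m_0\mathrm e^{p_0})^{2m_0}$. The new symbol is $\tilde\varphi=\varphi_1B/\tilde B$, where $B(s)=B_1(s)B_1(1/s)$ and $\tilde B(s)=B_2(s)B_2(1/s)$. Thus
$$\log\kappa(\varphi_1)\le Cp_0^3+\log\kappa(\tilde\varphi).$$

Let $s\in\Gamma$ with $|s|\le1$. Since $m_0$ is even,
$$B_2(s)=\mathrm e^{\mathcal O(m_0|s|/\beta)},\qquad B_2(1/s)=\mathrm e^{\mathcal O(m_0\beta|s|)}.$$
Here $m_0|s|/\beta=z$ and $m_0\beta|s|=m_0^2s_*^2z\le z$. By symmetry, $|1/\tilde B-1|\le Cz\mathrm e^{Cz}$ on all of $\Gamma$. Lemma 4.7 then gives
$$|\varphi_1/\tilde B-\psi|\le\mathrm e^{CL^2}\min\{z,1/z\}^{1/2},$$
with $C$ independent of $C_1$.

On $\Gamma$ we have $|B|\le1$. Where $|\log z|\le p_0$, at least $p_0$ factors of $B$ have modulus at most $\mathrm e^{-c}$. Consequently,
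$$\int_\Gamma|\tilde\varphi-B\psi|\,\frac{|ds|}{|s|}\le\mathrm e^{CL^2-cp_0}.$$
As $B\psi\in H^\infty$, equations (2.1)–(2.4) yield
$$\|\Pi_{\tilde\varphi}h\|^2\ge\big(\tfrac12-\mathrm e^{CL^2-cp_0}\big)\|h\|^2,\qquad h\in H_-.$$
For large $C_1$ this gives $\kappa(\tilde\varphi)\le4$. ∎

### 4.5. The finite-dimensional problem

*Proof of Theorem 4.1.* By Lemmas 4.4 and 4.6, it remains to approximate $R_1$. Let $\bar\kappa$ be the better of the applicable bounds on $\kappa(\varphi_1)$ in Lemma 4.8, and let $p=\lceil C_3(L^2+\log\bar\kappa)\rceil$ with $C_3$ large. Put $K_0=1/(\sigma\varepsilon^2)=256R_0/\delta^2$, and note that $R_1\le\|h_0\|^2\le K_0$.

For $h\in H_-$ let $v(s)=h_0(-s)+h(-s)$. The zeros of $b$ cancel the poles of $v$ in the right half-plane, so $bv\in H_+$. By (2.2), the integral of $\psi v^2$ over $i\mathbb R$ vanishes. From (2.3) and (2.4),
$$\Phi(h)=\frac{\|h_0\|^2+\|h\|^2}2+\frac1{2\pi}\operatorname{Im}\int_\Gamma(\varphi_1-\psi)\,sv^2\,\frac{ds}s.\tag{4.6}$$
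On $\Sigma$ we have $|sv^2|\le C(K_0+\|h\|^2)$, by (2.1) and the formula for $h_0$. We make three approximations in (4.6).

1. Substitute $s=\mathrm e^{t+i\pi/4}$ and use the trapezoidal rule with step $1/p$.
2. Discard the nodes with $|\log z|>p$. This leaves $\mathcal O(p^2)$ nodes.
3. Let $d_1=\mathrm e^{12p}$. If $d_1<\ell/2$, move all the mass of $\nu_1$ in $(d_1,\ell-d_1)$ to $\ell/2$, and call the result $\nu_2$. Otherwise let $\nu_2=\nu_1$. Use $\nu_2$ in place of $\nu_1$ in (4.4).

By Lemma 4.7, (4.5), and (2.5), the first two steps change (4.6) by at most $\mathrm e^{CL^2-cp}(K_0+\|h\|^2)$.

For the third, observe that $\nu_2$ is $CM$-regular and that $(\nu_1-\nu_2)((x,\ell])$ vanishes outside $[d_1,\ell-d_1]$. On that interval $A\ge2d_1/\pi$, so $w(A)\le Cd_1^{-1/8}A^{1/4}$. At a retained node with $|s|\le1$, Lemma 4.3 gives
$$\Big|\int\Lambda\,d(\nu_1-\nu_2)\Big|\le CMd_1^{-1/8}z^{1/2}\le CM\mathrm e^{-p}.$$
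By reflection the same holds for $|s|\ge1$. The third step therefore obeys the same error bound as the first two.

Call the resulting functional $\tilde\Phi$. By the definition of $\kappa$,
$$\|h\|^2\le\bar\kappa\|\Pi_{\varphi_1}h\|^2\le2\bar\kappa(\Phi(h)+K_0).\tag{4.7}$$
For large $C_3$ we conclude that
$$|\tilde\Phi(h)-\Phi(h)|\le\delta^3(\Phi(h)+K_0),\qquad h\in H_-.\tag{4.8}$$
Hence $|\inf\tilde\Phi-R_1|\le2\delta^3K_0\le C\delta R_0$.

We now count operations. To form $\nu_2$ we need only the $\mathcal O(p)$ shells nearest to each end, since the weight at $\ell/2$ is then determined by the total mass $k-\ell$. These shells contain $\mathcal O(p^3\sqrt{M/\delta})$ blocks and $\mathcal O(Md_1)$ points. Each block boundary is located among the $x_j$ in $\mathcal O(p)$ operations, by doubling from the corresponding end of the list and then bisecting. The weights follow from the partial sums. Evaluating (4.4) with $\nu_2$ at all retained nodes takes $\mathcal O(p^5\sqrt{M/\delta})$ operations.

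The functional $\tilde\Phi$ is $\|h\|^2/2$ plus a known quadratic polynomial in the real and imaginary parts of $h(-s)$ at the nodes. Project $h$ onto the span of the vectors that represent these $\mathcal O(p^2)$ linear functionals. This leaves the polynomial unchanged and does not increase $\|h\|$, so we may minimize over that span. By (2.1), the representing vectors are linearly independent combinations of Cauchy kernels, and each entry of their Gram matrix costs $\mathcal O(1)$ operations. By (4.7) and (4.8), $\tilde\Phi$ is coercive. Its minimum is thus found by solving a positive definite linear system of order $\mathcal O(p^2)$.

The total cost is $\mathcal O(p^6\delta^{-1/2})$. If $\sigma\ge C_2L^8$, then $p\le CL^6$. Otherwise $p\le CL^{10}\log(2N)$ and $1\le CL^{16}/(1+\sigma)^2$. In both cases we obtain (4.1). ∎

## 5. Sampling the eigenvalues

We return to the random points $x_1<\dots<x_m$ of Section 3.2. For the configuration at $x$, the quantity $\sigma$ is within a constant factor of $\min\{x,T-x\}$.

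### 5.1. Keeping track of regularity

Theorem 4.1 requires a valid value of $M$, which we must maintain cheaply. Let $\Delta(x)=\#\{j:x_j\le x\}-x$ and $i=\lfloor x\rfloor$. For each integer $h\ge0$ with $2^h\le i$, put
$$i_h=2^h\lfloor i/2^h\rfloor,\qquad I_h=[i_h-2^h,i_h].$$
Let $O_h$ be the difference between the maximum and the minimum of $\Delta$ over the integers in $I_h$. With empty maxima equal to zero, define
$$M(x)=C_4\Big(1+\#\{j:i<x_j<x\}+\max_{0\le j\le i}\frac{|\Delta(j)|}{w(\min\{j,T-j\})}+\max_h\frac{O_h}{h+1}\Big).\tag{5.1}$$

**Lemma 5.1.** *For large $C_4$ and $x\in(0,T)\setminus\{x_1,\dots,x_m\}$, the measure $\nu$ of the configuration at $x$ is $M(x)$-regular. For each fixed $x$, we have $\mathbb P(M(x)>t)\le C\mathrm e^{-ct}$. Maintaining $M$ while sweeping from $0$ to $x$ past $k$ points costs $\mathcal O(1+x+k)$ operations.*

*Proof.* Let $M'$ be the expression in parentheses in (5.1). Consecutive intervals $I_h$ and $I_{h+1}$ share the integer $i_{h+1}$. The intervals with $h\le H$ therefore cover $[\max\{0,i-2^H\},i]$, and $|\Delta(i)-\Delta(j)|\le CM'w(i-j)$ for integer $j\le i$. On $[j,j+1]$ we have $\Delta(j)-1\le\Delta\le\Delta(j+1)+1$. It follows that, for $0\le x'\le x$,
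$$|\Delta(x)-\Delta(x')|\le CM'w(x-x'),\qquad|\Delta(x')|\le CM'w(\min\{x',T-x'\}).$$
In the unitary case these inequalities control the right end, the left end, and the total mass $\Delta(x)$. In the other cases the first controls both ends, and the second controls the total mass $2\Delta(x)$.

For the tail bound we apply Lemma 3.1 to each term of (5.1). The second term is at most the number of points in a unit interval. For the third, let $d=\min\{j,T-j\}$ and use the shorter of $[0,j]$ and $[j,T]$. Since $|\Delta(T)|\le1/2$, we get
$$\mathbb P\big(|\Delta(j)|>tw(d)\big)\le C(\mathrm e+d)^{C-t}.$$
For the fourth, a union bound gives
$$\mathbb P\big(O_h>t(h+1)\big)\le2^h(2+2^h)^C\mathrm e^{-t(h+1)/2}.$$
For large $t$, the sums over $j$ and over $h$ are at most $C\mathrm e^{-ct}$.

We store the extrema of $\Delta$ over the integers of each $I_h$, and the numbers $\max_{h'\ge h}O_{h'}/(h'+1)$. When the sweep reaches an integer $i$, these change only for those $h$ such that $2^h$ divides $i$. For $h\ge1$ the new $I_h$ is the union of the old and the new $I_{h-1}$, so each update has constant cost. There are at most $2x$ such updates up to $x$. The other terms of (5.1) are a counter and a running maximum. ∎

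### 5.2. The algorithm

For large $C_5$, the intensity $\lambda(x)$ is bounded by
$$\bar\lambda(x)=C_5M(x)^2\Big(1+\frac1{T-x}\Big).$$
When $\ell>1/2$, this follows from Theorem 4.1. When $\ell\le1/2$, we use $\sup f^2\le\int_0^Nf^2$, which holds on $\mathcal T_N$ because $S(0)=1$. It gives $\int_\ell^Nf^2\ge\frac12\sup f^2$, and hence $R\le8$.

The algorithm proposes points at rate $\bar\lambda$ and accepts them with probability $\lambda/\bar\lambda$. It computes $\lambda$ only as accurately as each decision requires. We write $M(x+)$ for the value of $M$ just to the right of $x$.

> **Algorithm 5.1** (exact sampling of $x_1,\dots,x_m$).
>
> Set $x\leftarrow0$ and $k\leftarrow0$. While $k<m$, do the following.
>
> 1. Set $a\leftarrow C_5M(x+)^2$. Draw independent standard exponential variables $X_1$ and $X_2$, and set
> $$x'\leftarrow\min\{x+X_1/a,\ T-(T-x)\mathrm e^{-X_2/a}\}.$$
> 2. If $x'\ge\lfloor x\rfloor+1$, set $x\leftarrow\lfloor x\rfloor+1$, update $M$, and return to step 1. Otherwise set $x\leftarrow x'$ and draw $U$ uniformly from $(0,1)$.
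> 3. For $\gamma=4^{-1},4^{-2},\dots$, use Theorem 4.1 to compute $\tilde\lambda$ with $|\tilde\lambda-\lambda(x)|\le\gamma\bar\lambda(x)$. Stop as soon as $|\tilde\lambda-U\bar\lambda(x)|>\gamma\bar\lambda(x)$.
> 4. If $U\bar\lambda(x)<\tilde\lambda$, set $k\leftarrow k+1$ and output $x_k\leftarrow x$. Store $x_k$, $\sum_{i\le k}x_i$, and $\sum_{i\le k}x_i^2$, and update $M$.

In the orthogonal and symplectic cases, the partial sums for the points $x\pm x_j$ are obtained from the stored ones at constant cost.

**Theorem 5.2.** *In the model of computation of Section 1, the eigenvalues of a Haar-distributed matrix from $U(n)$, $SU(n)$, $O(n)$, $SO(n)$, $O^-(n)$, $USp(n)$, or $\{U\in U(n):\det U=\xi\}$ with $|\xi|=1$, can be sampled exactly with $\mathcal O(n)$ expected operations.*

*More precisely, for each set in the table of Section 3.2, Algorithm 5.1 terminates almost surely and its output has the distribution of $(x_1,\dots,x_m)$. For $1\le j\le m$, it produces $x_1,\dots,x_j$ within $C(j+\log^6(2n))$ expected operations.*

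*Proof.* Step 3 terminates unless $U\bar\lambda(x)=\lambda(x)$, an event of probability zero. Step 4 then accepts exactly when $U\bar\lambda(x)<\lambda(x)$.

Condition on $x_1,\dots,x_k$. Until the next acceptance, $\lambda$ and $\bar\lambda$ are deterministic functions, locally bounded on $[x_k,T)$. The two expressions in step 1 are the first points after $x$ of Poisson processes with rates $a$ and $a/(T-\cdot)$. Steps 1 and 2 thus generate a Poisson process of rate $\bar\lambda$, and thinning it gives one of rate $\lambda$. By Lemma 3.2, the first accepted point exists almost surely and has the conditional distribution of $x_{k+1}$. Induction on $k$ proves termination and exactness.

Next we bound the cost of testing a proposal at $x$. Since $R_0\le C(1+1/x)\bar\lambda(x)$, round $i$ of step 3 can use $\delta=c\,4^{-i}/(1+1/x)$. Round $i+1$ is reached only if $|U-\lambda/\bar\lambda|\le2\cdot4^{-i}$, which has probability at most $4^{1-i}$. By (4.1), the cost of round $i$ grows only like $i^C2^i$. Summing over $i$, the cost averaged over $U$ is at most
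$$\chi(x)=C\Big(M(x)+\log\frac1{\eta(x)}\Big)^C\Big(1+\frac1x\Big)^{1/2}\Big(1+\frac{\log^6(2N)}{(1+\min\{x,T-x\})^2}\Big),$$
where $\eta(x)$ refers to the configuration at $x$.

Whether a proposal is examined depends only on the earlier ones. Apply the Campbell–Mecke formula to the Poisson process that follows each accepted point. The expected cost of all tests up to the output of $x_j$ is then at most
$$\int_0^T\mathbb E\big[1_{\{x_j\ge x\}}\,\bar\lambda(x)\chi(x)\big]\,dx.\tag{5.2}$$

By Lemma 5.1, every moment of $M(x)$ is bounded uniformly in $x$ and $N$. If $t<\min\{1,x,T-x\}$, then $\eta(x)<t$ requires a point in $(0,t)$ or in $(x-t,x)$, which has probability at most $4t$. The Cauchy–Schwarz inequality therefore bounds the integrand in (5.2) by
$$C\,\mathbb P(x_j\ge x)^{1/2}\Big(1+\frac1{T-x}\Big)\Big(1+\frac1x\Big)^{1/2}\log^C\!\Big(2+\frac1x+\frac1{T-x}\Big)\Big(1+\frac{\log^6(2N)}{(1+\min\{x,T-x\})^2}\Big).$$
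The bound on the mean density and Lemma 3.1 give
$$\mathbb P(x_j\ge x)\le\min\{1,\ 2(T-x),\ (2+x)^C\mathrm e^{j-x}\}.$$
The singularities at $0$ and $T$ are thus integrable, and the parts of (5.2) within distance one of an endpoint contribute $\mathcal O(\log^6(2N))$. Since $\int_0^T\mathbb P(x_j\ge x)^{1/2}dx\le Cj$, the rest contributes $\mathcal O(j+\log^6(2N))$.

All other work has constant cost per proposal, plus $\mathcal O(1+x_j+j)$ by Lemma 5.1, and $\mathbb Ex_j\le Cj$. As $N\le n+1$, this proves the second statement. The first follows by taking $j=m$ and using the reductions of Section 3.1. ∎

## 6. Conclusions

In exact real arithmetic, the expected cost of sampling the spectrum of a Haar-distributed orthogonal, unitary, or symplectic matrix is of the same order as the cost of writing it down. This improves the quadratic bound of [9], removes the logarithmic factors of the fast eigensolvers, and leaves no approximation error.

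The result concerns complexity. We have not computed or optimized the constants, which are large, and we have not implemented the method, so we do not claim that it outperforms the QR-based sampler at practical sizes. An analysis in finite precision and an extension to general circular $\beta$-ensembles are left open.

## References

1. J. L. Aurentz, T. Mach, R. Vandebril, and D. S. Watkins, *Fast and stable unitary QR algorithm*, Electron. Trans. Numer. Anal. 44 (2015).
2. E. L. Basor and T. Ehrhardt, *Determinant computations for some classes of Toeplitz-Hankel matrices*, arXiv:0804.3073.
3. A. Borodin and A. Okounkov, *A Fredholm determinant formula for Toeplitz determinants*, Integral Equations Operator Theory 37 (2000).
4. E. S. Coakley and V. Rokhlin, *A fast divide-and-conquer algorithm for computing the spectra of real symmetric tridiagonal matrices*, Appl. Comput. Harmon. Anal. 34 (2013).
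5. P. Deift and X. Zhou, *A steepest descent method for oscillatory Riemann–Hilbert problems*, Ann. of Math. 137 (1993).
6. L. Devroye, *Non-Uniform Random Variate Generation*, Springer, 1986.
7. L. Devroye and J. Hamdan, *A note on the exact simulation of a random eigenvalue of a GUE matrix*, arXiv:2304.03741.
8. M. Esquivel-Rosado, J. L. Aurentz, G. Barbarino, and M. C. Quintana, *A fast and stable square-root-free unitary core-chasing algorithm*, arXiv:2610.12228.
9. M. Fasi and L. Robol, *Sampling the eigenvalues of random orthogonal and unitary matrices*, arXiv:2009.11515.
10. J. S. Geronimo and K. M. Case, *Scattering theory and polynomials orthogonal on the unit circle*, J. Math. Phys. 20 (1979).
11. L. Greengard and V. Rokhlin, *A fast algorithm for particle simulations*, J. Comput. Phys. 73 (1987).
12. J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, *Determinantal processes and independence*, Probab. Surv. 3 (2006).
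13. R. Killip and I. Nenciu, *Matrix models for circular ensembles*, Int. Math. Res. Not. (2004), no. 50.
14. C. Launay, B. Galerne, and A. Desolneux, *Exact sampling of determinantal point processes without eigendecomposition*, J. Appl. Probab. 57 (2020).
15. P. A. W. Lewis and G. S. Shedler, *Simulation of nonhomogeneous Poisson processes by thinning*, Naval Res. Logist. Quart. 26 (1979).
16. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
17. D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J. 11 (1964).
18. X. Ou and J. Xia, *SuperDC: Stable superfast divide-and-conquer eigenvalue decomposition*, arXiv:2108.04209.
19. G. W. Stewart, *The efficient generation of random orthogonal matrices with an application to condition estimators*, SIAM J. Numer. Anal. 17 (1980).
20. L. N. Trefethen and J. A. C. Weideman, *The exponentially convergent trapezoidal rule*, SIAM Rev. 56 (2014).
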